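\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{{\bf R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Jac}{Jac}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Solutions of semialgebraic Lipschitz differential equations are tame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calculus of nonsmooth maps is best behaved when the maps are definable in an o-minimal structure. We show that solving a Lipschitz differential equation does not destroy this property: every o-minimal structure on the real field has an o-minimal expansion that is closed under solving systems, of any dimension, with an integrable Lipschitz constant. Moreover, a trajectory of an $L$-Lipschitz definable vector field enters a definable set only $O(1+LT)$ times in time $T$, uniformly in the initial condition. Both results follow from a finiteness theorem for conservative derivatives. If a definable matrix field satisfies the chain rule for an arbitrary locally Lipschitz map up to a small relative error, then the level sets of the map have boundedly many components.
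\end{abstract}

\section{Introduction}
Much of nonsmooth optimization is carried out for semialgebraic maps, or more generally for maps definable in an o-minimal structure. In this setting, Davis and Drusvyatskiy \cite{DD} proved that a generalized derivative is conservative if and only if it is semismooth. Their theorem requires both the map and its derivative to be definable. Often, however, only the rule for the derivative is known to be definable, and the map is obtained by integrating it. Two questions then arise.

\paragraph{Tameness of solutions.}
Let $F\colon\R^n\to\R^n$ be Lipschitz and semialgebraic, and consider
\begin{equation}\label{eqn:ode}
\dot x(t)=F(x(t)),\qquad t\in[0,T].
\end{equation}
Proximal flows, strongly monotone differential variational inequalities \cite{PS08}, and many neural differential equations have this form. The flow is known to be semismooth \cite{PS09} and to have a conservative Jacobian \cite{MP}, but neither property limits oscillation. Is the curve $x(\cdot)$ definable in some o-minimal structure? Does it at least cross a semialgebraic surface only finitely often?

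Earlier answers need additional structure. If $F$ is analytic, then $x(\cdot)$ is subanalytic. Sussmann \cite{Sus} bounded the number of switchings for a class of piecewise analytic fields, and Pang and Shen \cite{PSh} excluded infinite switching in strongly regular variational systems with analytic data and polyhedral constraints. For polynomial fields there are quantitative bounds \cite{NY,Bin,BS}. Without analyticity, the main tool is Khovanskii's theory \cite{Kho}. It led to Wilkie's theorem \cite{Wil} and to Speissegger's Pfaffian closure \cite{Spe}, which adds the solutions of \emph{scalar} equations, and hence of triangular systems, to any o-minimal structure. This theory rests on Rolle's theorem and does not cover general coupled systems. Indeed, near a singularity, even a non-oscillating trajectory of an analytic system may fail to be definable in any o-minimal structure \cite{RSS}.

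\paragraph{Inexact conservativity.}
Following Bolte and Pauwels \cite{BP}, a matrix field $H$ is conservative for a map $g$ if it satisfies the chain rule along curves. We allow a relative error:
$$\Big\|\frac{d}{dt}(g\circ\gamma)-H(\gamma)\dot\gamma\Big\|\le\eps\,\|H(\gamma)\dot\gamma\|\qquad\text{almost everywhere}.$$
If $H$ is semialgebraic, does any tameness pass to $g$? The map $g$ need not be definable, since this condition survives composition with any small Lipschitz perturbation of the identity. The question is nevertheless tied to the first one. On a short time interval, the map sending $(t,x)$ to the initial value of the solution of \eqref{eqn:ode} through $(t,x)$ satisfies this estimate with $H=dx-F(x)\,dt$, and its level sets are the trajectories.

\bigskip
We answer both questions affirmatively.

\begin{theorem}[Informal]
Fix any o-minimal structure on the real field.
\begin{enumerate}
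\item If $H$ is definable and $\eps$ is small, then the number of connected components of a level set of $g$ is bounded in terms of $H$ alone.
\item If $F$ is definable and $L$-Lipschitz, then a solution of \eqref{eqn:ode} enters a given definable set at most $N(1+LT)$ times, with $N$ independent of the solution and of $T$.
\item The structure has an o-minimal expansion that defines the solutions of \eqref{eqn:ode} for all of its own definable Lipschitz vector fields.
\end{enumerate}
\end{theorem}

The third statement is our main result, and is a counterpart of the Pfaffian closure for systems of any dimension. To our knowledge, it is new for semialgebraic fields. Over a general structure it is not evident even for polynomial fields, because some o-minimal structures are incompatible with the restricted analytic functions \cite{LG}. The theorem concerns individual solutions, all of which lie in one structure. We obtain joint definability in the initial condition only for piecewise affine systems (Corollary~\ref{cor:flow}), and we leave it open for general semialgebraic fields.

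The new ingredient is the first statement, which takes the place of Rolle's theorem. The passage from isolated points to connected components is Khovanskii's device, and the passage from finiteness to o-minimality is the theorem of the complement \cite{Wil,KM}. The principle that a Lipschitz constant limits the winding of trajectories around each other appears in the work of Comte and Yomdin \cite{CY}.

\section{Notation and preliminaries}
This section fixes terminology and states the results that we take from the literature.

\subsection{Variational analysis}
Norms are Euclidean, and $\#A$ is the cardinality of a set $A$. The standard basis vectors are $e_i$, and $\Pi_e$ is the orthogonal projection onto $e^\perp$. Manifolds are embedded and of class $C^1$, with tangent spaces $T_M(z)$.

Let $Z\subset\R^n$, let $g\colon Z\to\R^m$ be locally Lipschitz, and let $\eps\ge0$. We call a field $H\colon Z\to\R^{m\times n}$ \emph{$\eps$-conservative for $g$} if every Lipschitz curve $\gamma\colon[0,1]\to Z$ satisfies
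\begin{equation}\label{eqn:cons}
\Big\|\frac{d}{dt}(g\circ\gamma)(t)-H(\gamma(t))\dot\gamma(t)\Big\|\le\eps\,\|H(\gamma(t))\dot\gamma(t)\|\qquad\text{for a.e. }t.
\end{equation}
This property is preserved by restricting to a subset, adding a constant to $g$, and pulling back by a $C^1$ diffeomorphism. A field $H$ on a manifold $M$ is \emph{regular} if it is continuous and each $H(z)$ is injective on $T_M(z)$. For a submanifold $S\subset M$ we then write
$$V_S(z):=H(z)T_S(z).$$
This subspace has dimension $\dim S$ and depends continuously on $z\in S$.

\begin{lemma}[Local behavior]\label{lem:local}
Let $H$ be regular on $M$ and $\eps$-conservative for $g\colon M\to\R^m$, with $\eps<1$. Wherever $g$ is differentiable, we have $\|Dg(z)v-H(z)v\|\le\eps\|H(z)v\|$ for all $v\in T_M(z)$. If $\dim M=m$, then $g$ is a local homeomorphism with Lipschitz local inverses.
\end{lemma}
\begin{proof}
Let $\phi$ be a local parametrization with $\phi(0)=z$, and let $A=H(z)D\phi(0)$, which is injective. Fix $\eps'\in(\eps,1)$. Integrating \eqref{eqn:cons} along the images of segments gives
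$$\|g(\phi(u))-g(\phi(u'))-A(u-u')\|\le\eps'\|A(u-u')\|$$
for all $u,u'$ near zero. The first claim follows by letting $\eps'\searrow\eps$. If $A$ is square, then $g\circ\phi\circ A^{-1}$ differs from the identity by a contraction, which gives the second claim.
\end{proof}

We use two standard facts about lifting a path through a local homeomorphism. A lift is determined by any one of its values. Also, a lift defined on $[0,s^*)$ extends to a neighborhood of $s^*$ in the domain of the path, provided that it has a cluster point as $s\nearrow s^*$. We will also need the area formula \cite{EG}: if $f$ is a locally Lipschitz map from a $k$-dimensional manifold to $\R^k$ and $A$ is measurable, then
$$\int_A\Jac f=\int_{\R^k}\#\big(A\cap f^{-1}(y)\big)\,dy,$$
where $\Jac f$ is the absolute value of the Jacobian determinant.

\subsection{O-minimal geometry}
A \emph{structure} consists of a Boolean algebra of subsets of each $\R^n$, containing the semialgebraic sets and closed under products and coordinate projections. Its members are called \emph{definable}, as are maps with definable graphs. It is \emph{o-minimal} if its subsets of $\R$ are finite unions of points and intervals. We fix an o-minimal structure $\cR$, to which the word ``definable'' refers by default. See \cite{vdD,DM} for background.

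A family of sets $(Z_p)$ is definable if $\{(p,z):z\in Z_p\}$ is, and similarly for maps. We use dimension theory and $C^r$ cell decomposition freely. Decomposing the total set splits a definable family into finitely many definable families of cells, some of whose members may be empty. A $C^1$ cell of dimension $d$ is definably $C^1$-diffeomorphic to $\R^d$, uniformly in parameters. The frontier $\cl Z\setminus Z$ of a nonempty definable set has smaller dimension than $Z$.

\begin{lemma}[Flat strata]\label{lem:flat}
Let $(M_p,H_p)$ be a definable family of manifolds with regular fields, let $Y_p\subset M_p$ be a definable family of compact sets, and let $\delta>0$. Then $Y_p$ can be partitioned into finitely many definable families of manifolds, called strata, such that for every stratum $S$:
\begin{enumerate}
\item[(a)] each point of $\cl S\setminus S$ lies in a stratum of smaller dimension;
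\item[(b)] $\dist(w,V_S(z))\le\delta\|w\|$ for all $z,z'\in S$ and $w\in V_S(z')$.
\end{enumerate}
\end{lemma}
\begin{proof}
We induct on $k=\max_p\dim Y_p$. Cover the relevant Grassmannian by finitely many semialgebraic sets of sufficiently small diameter. Decompose $Y_p$ into $C^1$ cells, split each $k$-dimensional cell $C$ according to the first of these sets containing $V_C(z)$, and decompose again. The resulting $k$-dimensional cells satisfy (b). Let $Y'_p$ be the closure of the union of their frontiers and of all the other cells. It is compact and has dimension less than $k$. Take the sets $C\setminus Y'_p$, with $\dim C=k$, together with the strata of $Y_p'$.
\end{proof}

The next two facts are due to van den Dries and Miller \cite[Appendix C]{DM}.

\begin{theorem}[Zero sets]\label{thm:DM}
Let $r\ge1$ be an integer.
\begin{enumerate}
\item[(a)] Every closed definable subset of $\R^n$ is the zero set of a nonnegative definable $C^r$ function on $\R^n$.
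\item[(b)] Let $f,b\ge0$ be continuous definable functions on a compact set $A$, with $f^{-1}(0)\subset b^{-1}(0)$. Then there is an increasing definable $C^r$ bijection $\varphi\colon\R\to\R$ such that $\varphi(0)=0$ and $\varphi\circ b\le f$ on $A$.
\end{enumerate}
\end{theorem}

Finally, we need Wilkie's theorem of the complement \cite{Wil}, in the form proved by Karpinski and Macintyre \cite{KM}.

\begin{theorem}[Complement]\label{thm:KM}
For each $n$, let $\cS_n$ be a collection of subsets of $\R^n$. Suppose the following.
\begin{enumerate}
\item[(a)] $\cS=(\cS_n)$ contains the semialgebraic sets and is closed under finite intersections, products, and linear bijections.
\item[(b)] For each $A\in\cS_n$, the number of components of $A\cap P$ is bounded over all affine subspaces $P$.
\item[(c)] For each $A\in\cS_n$ there is $m\ge n$ such that, for every $r$, the set $A$ is the projection onto the first $n$ coordinates of the zero set of a $C^r$ function $\R^m\to\R$ whose graph and zero set belong to $\cS$.
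\end{enumerate}
Then the smallest structure containing $\cS$ is o-minimal.
\end{theorem}

\section{Main results}
We consider systems $\dot x=F(t,x)$, where $F\colon I\times\R^n\to\R^n$ and $I$ is an open interval, possibly unbounded. Let $L(t)$ denote the least Lipschitz constant of $F(t,\cdot)$.

\begin{assumption}\label{ass}
The map $F$ has the following properties.
\begin{enumerate}
\item {\bf (Definability)} $F$ is continuous and definable.
\item {\bf (Integrable Lipschitz constant)} $\Lambda(F):=\int_I L(t)\,dt<\infty$.
\end{enumerate}
\end{assumption}

By Peano's theorem and Gronwall's inequality, each point of $I\times\R^n$ then lies on a unique solution, which is $C^1$ and defined on all of $I$. No bound on $F(t,0)$ is imposed. Two examples in the complex plane show that the second property cannot be weakened.

\paragraph{Integrability.} Let $L>0$ be any continuous definable function. The nonzero solutions of $\dot z=iL(t)z$ turn through the angle $\int_IL$. If this integral is infinite, they are not definable in any o-minimal structure. The same example shows that a bound on the number of crossings must grow at least linearly in $\Lambda(F)$.

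\paragraph{Lipschitz continuity.} For rational $a\in(0,1)$, the field $\dot z=(i-1)z|z|^{-a}$ is semialgebraic and H\"older continuous with exponent $1-a$. Along a solution, $|z|^a$ decreases at the constant rate $a$, while the angular velocity is $|z|^{-a}$. Thus the solution makes infinitely many turns in finite time.

\subsection{Finiteness of level sets}
We first treat regular fields, whose level sets are discrete.

\begin{proposition}[Regular fields]\label{prop:reg}
Let $(M_p,H_p)$ be a definable family of manifolds with regular fields. There exist $\eps>0$ and $N$ such that $\#g^{-1}(c)\le N$ for all $p$, all $c$, and all maps $g\colon M_p\to\R^m$ for which $H_p$ is $\eps$-conservative.
\end{proposition}

The proof is by induction on dimension, and the induction hypothesis enters only through the next lemma. Given a unit vector $e$, a \emph{$\kappa$-curve along $e$} is a set $\{se+\psi(s):s\in\R\}$, where $\psi\colon\R\to e^\perp$ is $\kappa$-Lipschitz. The function $\psi$ is otherwise arbitrary. This freedom is what we gain by allowing an error in \eqref{eqn:cons}.

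\begin{lemma}[Transversal curves]\label{lem:curve}
Suppose that Proposition~\ref{prop:reg} holds in dimensions less than $d$. Let $(S_p,H_p)$ be a definable family of manifolds of dimension less than $d$ with regular fields, and let $\alpha\in(0,1)$. For a unit vector $e$, set
$$S_p(e,\alpha):=\{z\in S_p:\dist(e,V_{S_p}(z))>\alpha\}.$$
There exist $\eps,\kappa\in(0,1)$ and $N$, independent of $p$ and $e$, such that whenever $H_p$ is $\eps$-conservative for $g$, the map $g$ sends at most $N$ points of $S_p(e,\alpha)$ into any given $\kappa$-curve along $e$.
\end{lemma}
\begin{proof}
The set $S_p(e,\alpha)$ is open in $S_p$. At each of its points we have $\|\Pi_ew\|\ge\alpha\|w\|$ for $w\in V_{S_p}(z)$. Hence $(S_p(e,\alpha),\Pi_eH_p)$ is a definable family of manifolds with regular fields, indexed by $(p,e)$. The points to be counted are the zeros of
$$\tilde g:=\Pi_eg-\psi(\langle e,g\rangle).$$
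Along a Lipschitz curve $\gamma$ in $S_p(e,\alpha)$, with $w=H_p(\gamma)\dot\gamma$, we have almost everywhere
$$\Big\|\frac{d}{dt}(\tilde g\circ\gamma)-\Pi_ew\Big\|\le(\eps+2\kappa)\|w\|\le\frac{\eps+2\kappa}{\alpha}\|\Pi_ew\|.$$
For small $\eps$ and $\kappa$, Proposition~\ref{prop:reg} therefore applies to $\tilde g$.
\end{proof}

To prove the proposition, we move $c$ to infinity and track the number of its preimages in a compact domain. This number changes only when $c$ crosses the image $\Sigma$ of the boundary. We show that it changes by a bounded amount within each dyadic scale, and also across each run of scales on which $\Sigma$ is nearly conical. Step 4 shows that only boundedly many scales are not of this kind, which can be viewed as a uniform form of semismoothness.

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
After splitting the parameter set, all $M_p$ have the same dimension $d$. If $d=0$, their cardinalities are uniformly bounded. Let $d\ge1$ and assume the result in lower dimensions. All constants below depend only on the family, and we decrease $\eps$ finitely many times. We drop the index $p$.

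\medskip\noindent{\em Step 1: reductions.}
By compactness of the Grassmannian, there is $\beta>0$ such that every $d$-dimensional subspace $V\subset\R^m$ admits a coordinate projection $\pi\colon\R^m\to\R^d$ with $\|\pi w\|>\beta\|w\|$ on $V\setminus\{0\}$. Thus $M$ is covered by boundedly many definable open subsets, on each of which some $\pi H$ is regular and $(\eps/\beta)$-conservative for $\pi g$. We may therefore assume $m=d$. By Lemma~\ref{lem:local}, $g$ is then a local homeomorphism.

For $\lambda>0$, consider the compact set
$$K=\{z\in M:\|z\|\le\lambda,\ \dist(z,\cl M\setminus M)\ge1/\lambda\}.$$
Let $U$ be its interior in $M$, and put $Y=K\setminus U$. Then $Y$ is compact and $\dim Y<d$. Every finite subset of $M$ lies in $U$ for large $\lambda$. So we add $\lambda$ to the parameters, and it suffices to bound
$$\mu(c):=\#\big(U\cap g^{-1}(c)\big).$$
The function $\mu$ is finite, lower semicontinuous, and zero outside a bounded set. The set $\Sigma:=g(Y)$ is compact and Lebesgue null. Hence it suffices to consider $c\notin\Sigma$, and after translating $g$ we may assume $c=0\notin\Sigma$.

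For distinct $a,b\in\R^d$ we have
\begin{equation}\label{eqn:lift}
|\mu(a)-\mu(b)|\le\#\{z\in Y:g(z)\in[a,b]\}.
\end{equation}
Indeed, lift the segment $[a,b]$ from each point of $U\cap g^{-1}(a)$, stopping at the first exit from $U$. Since $K$ is compact, each lift ends in $U\cap g^{-1}(b)$ or in $Y$. Distinct lifts have distinct endpoints. This bounds $\mu(a)-\mu(b)$, and \eqref{eqn:lift} follows by symmetry. In particular, $\mu$ is constant on segments that miss $\Sigma$. If $d=1$, then $\#Y$ is uniformly bounded and \eqref{eqn:lift} finishes the proof. Assume from now on that $d\ge2$.

Partition $Y$ into finitely many definable families of $C^1$ cells $C$, say $s$ of them, and let $\alpha_0=1/(2\sqrt d)$. Each $V_C(z)$ has a unit normal vector, one of whose coordinates is at least $1/\sqrt d$ in absolute value. Therefore
\begin{equation}\label{eqn:cover}
Y=\bigcup_{C}\bigcup_{i=1}^dC(e_i,\alpha_0).
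\end{equation}
Lemma~\ref{lem:curve} gives constants $\eps_0,\kappa_0,N_0$ that work for all of these cells with $\alpha=\alpha_0$. We require $\eps\le\min\{\eps_0,\alpha_0/2\}$.

Call a point $a\neq0$ \emph{$\eta$-clear} if $\dist(a,\Sigma)\ge\eta\|a\|$.

\medskip\noindent{\em Step 2: there is a constant $\eta\in(0,1)$ such that every shell $\{R\le\|a\|\le2R\}$ contains an $\eta$-clear point.}
Put $q=sdN_0+1$ and $\eta=\kappa_0/(8q\sqrt d)$. The shell contains an axis-parallel cube of side $R/\sqrt d$, and hence a grid of $q^d$ points with spacing $h=R/(q\sqrt d)$. Suppose that no grid point is $\eta$-clear. For each grid point $a$, choose $z_a\in Y$ with
$$\|g(z_a)-a\|<2\eta R=\kappa_0h/4.$$
The points $z_a$ are distinct. As $a$ runs along a grid line parallel to $e_i$, consecutive points $g(z_a)$ advance by at least $h/2$ in the direction $e_i$ and move by at most $\kappa_0h/2$ orthogonally to it. By linear interpolation, they lie on a $\kappa_0$-curve along $e_i$. There are $q^{d-1}$ such lines, so each set $C(e_i,\alpha_0)$ contains at most $N_0q^{d-1}$ of the points $z_a$. Now \eqref{eqn:cover} gives $q^d\le sdN_0q^{d-1}$, a contradiction.

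\medskip\noindent{\em Step 3: there is a constant $N_1$ such that $|\mu(a)-\mu(b)|\le N_1$ whenever $a$ and $b$ are $(\eta/4)$-clear and have norms in a common interval $[R,4R]$.}
Assume $a\ne b$, and let $e=(b-a)/\|b-a\|$. Let $B$ be the closed ball of radius $5R$ around the origin, and let $\omega$ be the volume of the unit ball in $\R^{d-1}$. Consider a cell $C$ of dimension $d-1$, and write $Dg$ for the derivative of $g|_C$. By Lemma~\ref{lem:local}, at almost every point of $C(e_i,\alpha_0)$ all tangent vectors $v$ satisfy
$$\|\Pi_eDg\,v\|\le2\|Hv\|\le\frac4{\alpha_0}\|\Pi_{e_i}Dg\,v\|.$$
Thus $\Jac(\Pi_eg)\le(4/\alpha_0)^{d-1}\Jac(\Pi_{e_i}g)$ there. Lines parallel to $e_i$ are $\kappa_0$-curves, so $\Pi_{e_i}g$ is at most $N_0$-to-one on $C(e_i,\alpha_0)$. The area formula yields
$$\int_{C(e_i,\alpha_0)\cap g^{-1}(B)}\Jac(\Pi_eg)\le(4/\alpha_0)^{d-1}N_0\,\omega\,(5R)^{d-1}.$$
Cells of smaller dimension have null image under $\Pi_eg$. Summing over \eqref{eqn:cover} and using the area formula again, we obtain
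\begin{equation}\label{eqn:area}
\int_{e^\perp}\#\{z\in Y:g(z)\in B,\ \Pi_eg(z)=y\}\,dy\le sdN_0\,\omega\,(20R/\alpha_0)^{d-1}.
\end{equation}
Let $u\in e^\perp$ with $\|u\|<\eta R/4$. Then $\mu(a+u)=\mu(a)$, $\mu(b+u)=\mu(b)$, and $[a+u,b+u]\subset B$. By \eqref{eqn:lift}, the integrand in \eqref{eqn:area} is at least $|\mu(a)-\mu(b)|$ on a ball of radius $\eta R/4$. So we may take $N_1=sdN_0(80/(\alpha_0\eta))^{d-1}$.

\medskip
Now set $\delta=\eta/(16d)$, require $\eps\le\delta$, and stratify $Y$ as in Lemma~\ref{lem:flat}. Call a point $z$ of a stratum $S$ \emph{steep} if
$$\dist\Big(\frac{g(z)}{\|g(z)\|},V_S(z)\Big)>\delta.$$
All points of zero-dimensional strata are steep. Call an integer $j$ \emph{exceptional} if some steep point $z$ satisfies $2^{j-1}\le\|g(z)\|\le2^{j+1}$.

\medskip\noindent{\em Step 4: the number of exceptional integers is at most a constant $N_2$.}
Apply Lemma~\ref{lem:curve} to the strata with $\alpha=\delta/2$, obtaining $\eps',\kappa',N'$, and require $\eps\le\eps'$. Fix a finite $\rho$-net of the unit sphere, where $\rho=\min\{\delta/2,\kappa'/4\}$. For each exceptional $j$, choose a corresponding steep point $z_j$ and write $x_j=g(z_j)$. Classify these integers by their residue modulo $4$, by the stratum $S$ containing $z_j$, and by a net point $e$ within distance $\rho$ of $x_j/\|x_j\|$. The number of classes is bounded.

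Within one class, all $z_j$ lie in $S(e,\delta/2)$. For $i<j$ in the class we have $\|x_j\|\ge4\|x_i\|$, and so
$$\langle e,x_j-x_i\rangle\ge\tfrac12\|x_j\|\qquad\text{and}\qquad\|\Pi_e(x_j-x_i)\|\le2\rho\|x_j\|.$$
These points therefore lie on a $\kappa'$-curve along $e$. Hence the class has at most $N'$ members.

\medskip\noindent{\em Step 5: suppose that no steep point has $\|g(z)\|\in[r,R]$. Then for every $x\in\Sigma$ with $\|x\|\in[r,R]$ there is $x'\in\Sigma$ satisfying}
\begin{equation}\label{eqn:shadow}
\|x'\|=R\qquad\text{and}\qquad\Big\|\frac{x'}{\|x'\|}-\frac{x}{\|x\|}\Big\|\le\frac\eta2.
\end{equation}
We may assume $\|x\|<R$. Write $x=g(z)$ with $z$ in a stratum $S$. Let $\theta=x/\|x\|$, and let $\Pi$ be the orthogonal projection onto $V=V_S(z)$. Since $z$ is not steep, we have $\|\theta-\Pi\theta\|\le\delta$. By Lemma~\ref{lem:flat}(b), the field $\Pi H$ is regular on $S$ and $\frac{\eps}{1-\delta}$-conservative for $\Pi g$. By Lemma~\ref{lem:local}, we can lift the ray $t\mapsto\Pi x+t\Pi\theta$ through $\Pi g\colon S\to V$. Let $\gamma\colon[0,t^*)\to S$ be the maximal lift starting at $z$. It is locally Lipschitz.

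Put $y(t)=g(\gamma(t))$ and $w=H(\gamma)\dot\gamma$. Almost everywhere,
$$\Pi\dot y=\Pi\theta,\qquad\|\dot y-\Pi\dot y\|\le2\delta\|w\|,\qquad(1-2\delta)\|w\|\le\|\Pi\dot y\|\le1.$$
It follows that $\|\dot y-\theta\|\le4\delta$, and hence $\|y(t)-(\|x\|+t)\theta\|\le4\delta t$. Consequently
$$\|y(t)\|\ge\|x\|+\frac t2\qquad\text{and}\qquad\Big\|\frac{y(t)}{\|y(t)\|}-\theta\Big\|\le8\delta.$$
If $\|y(t)\|$ reaches $R$, we stop there. Otherwise $t^*<\infty$, and $\gamma$ has a cluster point $z^*$ in the compact set $Y$ as $t\nearrow t^*$. By maximality, $z^*\notin S$, so $z^*$ lies in a stratum of smaller dimension. The norm of $g(z^*)$ lies in $[r,R]$, and its direction is within $8\delta$ of $\theta$. Unless this norm equals $R$, we repeat the construction from $z^*$. The dimension drops each time, so we reach norm $R$ after at most $d$ rounds. The direction changes in total by at most $8d\delta=\eta/2$.

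\medskip\noindent{\em Step 6: conclusion.}
For each integer $j$, Step 2 provides an $\eta$-clear point $a_j$ with $2^j\le\|a_j\|\le2^{j+1}$. Step 3 gives
\begin{equation}\label{eqn:one}
|\mu(a_j)-\mu(a_{j+1})|\le N_1\qquad\text{for all }j.
\end{equation}
We claim that also
\begin{equation}\label{eqn:run}
|\mu(a_i)-\mu(a_j)|\le N_1\qquad\text{if $i<j$ and none of $i,i+1,\dots,j$ is exceptional}.
\end{equation}
Apply Step 5 with $r=2^{i-1}$ and $R=\|a_j\|$, and put $\theta=a_j/R$. Since $a_j$ is $\eta$-clear, \eqref{eqn:shadow} shows that $\Sigma$ misses the set
$$\Big\{x:\ r\le\|x\|\le R,\ \ \Big\|\frac x{\|x\|}-\theta\Big\|<\frac\eta2\Big\}.$$
This set contains the segment $[2^i\theta,a_j]$ and the open ball of radius $2^i\eta/4$ around $2^i\theta$. Thus $\mu(a_j)=\mu(2^i\theta)$, and $2^i\theta$ is $(\eta/4)$-clear. Step 3, applied to $2^i\theta$ and $a_i$, proves \eqref{eqn:run}.

Finally, $\mu(a_j)=\mu(0)$ for very negative $j$, and $\mu(a_j)=0$ for large $j$. By Step 4, we can pass from one extreme to the other using \eqref{eqn:run} at most $N_2+1$ times and \eqref{eqn:one} at most $2N_2$ times. Hence $\mu(0)\le(3N_2+1)N_1$.
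\end{proof}

Regularity can now be removed by the nearest point argument familiar from Pfaffian geometry \cite{Kho,Spe}.

\begin{theorem}[Level sets]\label{thm:level}
Let $H_p\colon Z_p\to\R^{m\times n}$ be a definable family of fields on sets $Z_p\subset\R^n$. There exist $\eps>0$ and $N$ such that, whenever $H_p$ is $\eps$-conservative for a locally Lipschitz map $g\colon Z_p\to\R^m$, every level set of $g$ has at most $N$ connected components.
\end{theorem}
\begin{proof}
We induct on $d=\max_p\dim Z_p$, the case $d=0$ being clear. The number of components is subadditive under finite unions. By cell decomposition and the induction hypothesis, we may therefore assume that each $Z_p$ is a $C^1$ cell of dimension $d$, that $H_p$ is continuous, and that the kernel of $H_p$ on the tangent spaces has constant dimension $k$. After a definable change of variables, $Z_p=\R^d$. If $k=0$, Proposition~\ref{prop:reg} applies.

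Suppose $k\ge1$, and for $a\in\R^d$ define
$$B_{p,a}=\{z\in\R^d:\ z-a\perp\ker H_p(z)\}.$$
We claim that every component $C$ of a level set of $g$ meets $B_{p,a}$. Since $C$ is closed, it contains a point $z$ nearest to $a$. Given $v\in\ker H_p(z)$, projecting $v$ orthogonally onto $\ker H_p(\cdot)$ defines a continuous vector field. By Peano's theorem, it has an integral curve through $z$. By \eqref{eqn:cons}, the map $g$ is constant on this curve, so the curve lies in $C$. Minimality of $z$ gives $\langle z-a,v\rangle=0$, as claimed.

It follows that $g^{-1}(c)$ has no more components than $g^{-1}(c)\cap B_{p,a}$. For each $p$, the set $\{(z,a):z\in B_{p,a}\}$ has dimension $2d-k<2d$, so $\dim B_{p,a}<d$ for some $a$. The induction hypothesis, applied to the definable family of all $B_{p,a}$ of dimension less than $d$, finishes the proof.
\end{proof}

\subsection{Tameness of solutions}
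The next lemma connects Theorem~\ref{thm:level} with differential equations.

\begin{lemma}[First integrals]\label{lem:first}
Let $F$ satisfy Assumption~\ref{ass}. Let $J\subset I$ be an interval with $\int_JL\le\log(1+\eps)$, and fix $t_0\in J$. Let $\Phi(t,x)$ be the value at time $t_0$ of the solution through $(t,x)$. Then $\Phi$ is locally Lipschitz on $J\times\R^n$, and the field
$$H(t,x)(\tau,\xi):=\xi-\tau F(t,x)$$
is $\eps$-conservative for $\Phi$.
\end{lemma}
\begin{proof}
Gronwall's inequality gives
\begin{equation}\label{eqn:gron}
\|\Phi(t,x)-\Phi(t,x')-(x-x')\|\le\eps\|x-x'\|\qquad\text{for }t\in J.
\end{equation}
If $X$ is the solution through $(t,x)$, then $\Phi(t,x)=\Phi(t',X(t'))$ for all $t'\in J$. Hence \eqref{eqn:gron} yields
\begin{equation}\label{eqn:gron2}
\|\Phi(t',x')-\Phi(t,x)-(x'-X(t'))\|\le\eps\|x'-X(t')\|.
\end{equation}
Since $F$ is locally bounded, $\Phi$ is locally Lipschitz. Now let $\gamma$ be a Lipschitz curve, and let $s$ be a point at which both $\gamma$ and $\Phi\circ\gamma$ are differentiable. With $(t,x)=\gamma(s)$ and $(t',x')=\gamma(s+h)$, we have $x'-X(t')=hH(\gamma(s))\dot\gamma(s)+o(h)$. Dividing \eqref{eqn:gron2} by $|h|$ and letting $h\to0$ gives \eqref{eqn:cons}.
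\end{proof}

\begin{theorem}[Intersections]\label{thm:inter}
For $i=1,\dots,k$, let $F_{i,p}\colon I_{i,p}\times\R^{n_i}\to\R^{n_i}$ be a definable family of maps satisfying Assumption~\ref{ass}. Let $Z_p\subset\R^\ell\times\prod_i\R^{1+n_i}$ be a definable family of sets. There exists $N$ such that, for every $p$ and all graphs $\Gamma_i$ of solutions of $\dot x=F_{i,p}(t,x)$, the set
$$Z_p\cap(\R^\ell\times\Gamma_1\times\dots\times\Gamma_k)$$
has at most $N\prod_i(1+\Lambda(F_{i,p}))$ connected components.
\end{theorem}
\begin{proof}
Write points as $(y,t_1,x_1,\dots,t_k,x_k)$. The sets $Z_p\cap\{t_i\in J_i\text{ for all }i\}$, where the $J_i\subset I_{i,p}$ are intervals, form a definable family. Equip them with the field whose $i$th block is $\xi_i-\tau_iF_{i,p}(t_i,x_i)$, and let $\eps$ and $N'$ be given by Theorem~\ref{thm:level}.

Cover each $I_{i,p}$ by at most $1+\Lambda(F_{i,p})/\log(1+\eps)$ intervals to which Lemma~\ref{lem:first} applies. For each choice of one interval per index, the field is $\eps$-conservative for $g=(\Phi_i(t_i,x_i))_{i=1}^k$. The corresponding part of our set is a level set of $g$, so it has at most $N'$ components. Summing over the choices gives the bound.
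\end{proof}

\begin{corollary}[Switching]\label{cor:switch}
Let $F_p\colon\R^n\to\R^n$ and $W_p\subset\R^n$ be definable families. There exists $N$ such that, whenever $F_p$ is $L$-Lipschitz and $\dot x=F_p(x)$ on $[0,T]$, the set $\{t\in[0,T]:x(t)\in W_p\}$ is a union of at most $N(1+LT)$ points and intervals.
\end{corollary}
\begin{proof}
The parameters $p$ for which $F_p$ is Lipschitz form a definable set. Apply Theorem~\ref{thm:inter} with $k=1$ and $I=(0,T)$, treating $T$ as a further parameter. The endpoints add at most two components.
\end{proof}

For example, consider the differential variational inequality
$$\dot x=f(x,u),\qquad u\in C,\qquad\langle G(x,u),v-u\rangle\ge0\quad\text{for all }v\in C.$$
Suppose that $C$ is nonempty, closed, convex and semialgebraic, that $f$ and $G$ are Lipschitz and semialgebraic, and that $G(x,\cdot)$ is strongly monotone uniformly in $x$. Then $u$ is a Lipschitz semialgebraic function of $x$, so Corollary~\ref{cor:switch} applies. In particular, if $C$ is the positive semidefinite cone, the rank of $u(t)$ changes $O(1+T)$ times on $[0,T]$, uniformly over all solutions.

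To apply the theorem of the complement, we must describe solutions by smooth equations, although the solutions themselves may be only $C^1$.

\begin{lemma}[Smooth equations]\label{lem:smooth}
Let $F$ satisfy Assumption~\ref{ass} with $I=\R$, let $X$ be a solution, and let $r\ge1$. There is a definable function $\hat h$ such that $h(t,x):=\hat h(t,x,X(t))$ is $C^r$ on $\R^{1+n}$ and vanishes exactly on the graph of $X$.
\end{lemma}
\begin{proof}
Put $\gamma(t)=(t,X(t))$. Partition $\R^{1+n}$ into finitely many cells, on each of which $F$ agrees with a definable $C^r$ map defined near the cell. By Theorem~\ref{thm:inter}, there is a nonempty finite set $\Theta\subset\R$ such that $\gamma$ maps each component $J$ of $\R\setminus\Theta$ into a single cell $M$. Differentiating the equation shows that $X$ is $C^r$ on $J$, with $X^{(i)}=G_i\circ\gamma$ for continuous definable maps $G_1,\dots,G_r$ on $M$.

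We construct a weight that damps these derivatives at the endpoints of $J$. Let $Q$ be a closed ball containing $\gamma(\Theta)$ in its interior, and set
$$A=Q\cap\cl M\cap(\cl J\times\R^n),\qquad E=A\setminus\big(M\cap(J\times\R^n)\big).$$
Both sets are compact, since $M$ is open in its closure. The set $E$ misses $\gamma(J)$ and contains $\gamma(t)$ for each finite endpoint $t$ of $J$. Define $f=0$ on $E$ and
$$f(z)=\dist(z,E)\Big(1+\sum_{i=1}^r\|G_i(z)\|\Big)^{-r}\qquad\text{for }z\in A\setminus E.$$
Then $f$ is continuous and definable, with zero set $E$. The two parts of Theorem~\ref{thm:DM} give a definable $C^r$ function $u=\varphi\circ b\ge0$ on $\R^{1+n}$ with zero set $E$ and with $u\le f$ on $A$. Let $\omega_J(t)=u(\gamma(t))^{r+1}$ for $t\in J$, and let $\omega_J=0$ elsewhere. Note that $\omega_J>0$ on $J$.

For any polynomial $P$ on $\R^{1+n}$, the partial derivatives of $u^{r+1}P$ of order at most $r$ are $O(u)$ on $Q$. By the chain rule, as $t\in J$ tends to a finite endpoint, the derivatives of $\omega_J\cdot(P\circ\gamma)$ of order at most $r$ are
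$$O\Big(u(\gamma(t))\Big(1+\sum_{i=1}^r\|X^{(i)}(t)\|\Big)^{r}\Big)=O\big(\dist(\gamma(t),E)\big),$$
and so they tend to zero. Hence $\omega_J\cdot(P\circ\gamma)$ is $C^r$ on $\R$. Expanding the square, we see that $\omega_J(t)\|x-X(t)\|^2$ is $C^r$ on $\R^{1+n}$.

It remains to handle the times in $\Theta$. For large $c$, the closed semialgebraic set
$$D=\bigcap_{\tau\in\Theta}\big\{(t,x):\ |t-\tau|\ge1\ \text{ or }\ \|x-X(\tau)\|\le c|t-\tau|\big\}$$
contains the graph of $X$. Its slice at each $\tau\in\Theta$ is $\{X(\tau)\}$. Let $\zeta\ge0$ be a definable $C^r$ function with zero set $D$. Then
$$h(t,x)=\zeta(t,x)+\sum_J\omega_J(t)\|x-X(t)\|^2$$
has the required properties.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Tameness of solutions]\label{thm:main}
Every o-minimal structure $\cR$ is contained in an o-minimal structure $\widehat\cR$ with the following properties.
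\begin{enumerate}
\item[(i)] If $F\colon I\times\R^n\to\R^n$ is continuous and definable in $\widehat\cR$, and $\Lambda(F)<\infty$, then every solution $X\colon I\to\R^n$ of $\dot x=F(t,x)$ is definable in $\widehat\cR$.
\item[(ii)] Let $\Omega\subset\R^{1+n}$ be open. If $F\colon\Omega\to\R^n$ is continuous, definable in $\widehat\cR$, and locally Lipschitz in $x$, locally uniformly in $t$, then every solution on a compact interval is definable in $\widehat\cR$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal T$ be the collection of graphs of solutions of all systems satisfying Assumption~\ref{ass} with $I=\R$. Let $\cS_\ell$ consist of the sets
\begin{equation}\label{eqn:A}
A=\{y\in\R^\ell:\ (y,z)\in Z\text{ for some }z\in\Gamma_1\times\dots\times\Gamma_k\},
\end{equation}
where $k\ge0$, $\Gamma_i\in\mathcal T$, and $Z$ is definable in $\cR$. We check the hypotheses of Theorem~\ref{thm:KM}.

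\smallskip\noindent{\em Hypothesis (a).} Taking $k=0$ gives all definable sets. Intersections and products are obtained by concatenating the lists of graphs, and linear bijections act on $Z$.

\smallskip\noindent{\em Hypothesis (b).} As $P$ ranges over affine subspaces, the sets $Z_P=\{(y,z)\in Z:y\in P\}$ form a definable family. The set $A\cap P$ is a continuous image of $Z_P\cap(\R^\ell\times\Gamma_1\times\dots\times\Gamma_k)$, so Theorem~\ref{thm:inter} bounds its number of components.

\smallskip\noindent{\em Hypothesis (c).} A cell $C$ is the projection of the closed set $\{(w,1/\dist(w,\cl C\setminus C)):w\in C\}$, with the convention $1/\infty=0$. Hence $Z$ is the projection of a closed definable set $Z'$ with one additional coordinate $s$. Given $r$, let $\zeta$ be a definable $C^r$ function with zero set $Z'$, and let $h_i$ be the function that Lemma~\ref{lem:smooth} associates with $\Gamma_i$. Then $A$ is the projection of the zero set of the $C^r$ function
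$$(y,z_1,\dots,z_k,s)\mapsto\zeta(y,z,s)^2+\sum_{i=1}^kh_i(z_i)^2.$$
The number of variables does not depend on $r$. Write $z_i=(t_i,x_i)$, and let $X_i$ be the solution with graph $\Gamma_i$. The displayed function depends definably on its arguments and on $X_1(t_1),\dots,X_k(t_k)$. Its graph and zero set therefore have the form \eqref{eqn:A}.

\smallskip
Thus $\cS$ generates an o-minimal structure $\cR'$ containing $\cR$ and $\mathcal T$. Now let $F$ satisfy Assumption~\ref{ass} on an arbitrary interval $I$, and choose an increasing semialgebraic $C^1$ diffeomorphism $\sigma\colon\R\to I$. If $X$ is a solution, then $X\circ\sigma$ solves the system with right side $\dot\sigma(t)F(\sigma(t),x)$, which has the same value of $\Lambda$. Hence $X$ is definable in $\cR'$.

Since $\cR$ was arbitrary, we may iterate, setting $\cR_0=\cR$ and $\cR_{j+1}=\cR_j'$. The union $\widehat\cR$ of this increasing chain is an o-minimal structure. A map definable in $\widehat\cR$ is definable in some $\cR_j$, and (i) follows.

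For (ii), choose a Lipschitz semialgebraic function $\chi$ that has compact support in $\Omega$ and equals one near the graph of the solution. The product $\chi F$, extended by zero, satisfies the hypotheses of (i), and the given solution is a restriction of one of its solutions.
\end{proof}

The uniformity in Theorem~\ref{thm:inter} sometimes makes the entire flow definable.

\begin{corollary}[Piecewise affine flows]\label{cor:flow}
Let $F,F_1,\dots,F_s\colon I\times\R^n\to\R^n$ satisfy Assumption~\ref{ass}. Suppose that each $F_i$ is affine in $x$ and that $F(t,x)\in\{F_1(t,x),\dots,F_s(t,x)\}$ for all $(t,x)$. Then the flow of $F$ is definable in $\widehat\cR$, jointly in the initial time, the final time, and the initial condition.
\end{corollary}
\begin{proof}
The flow of $F_i$ is affine in the initial condition. It is determined by $n+1$ solutions, and so it is definable in $\widehat\cR$ by Theorem~\ref{thm:main}. Apply Theorem~\ref{thm:inter} to the sets $\{F=F_i\}$. It gives $N$ such that every solution of $F$ is a concatenation of at most $N$ arcs, each solving one of the affine systems. All continuous concatenations of this kind form a family of curves definable in $\widehat\cR$. The members that satisfy $\dot x=F(t,x)$ form a definable subfamily, which consists exactly of the solutions.
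\end{proof}

This covers networks $\dot x=W_2(t)\max\{0,W_1(t)x+b(t)\}$ on a bounded interval, with bounded continuous weights definable in any o-minimal structure. Their input-output maps are therefore Lipschitz and definable in $\widehat\cR$. As noted in \cite{DD}, the equivalence of conservative, semismooth, and stratified derivatives holds in every o-minimal structure, so it applies to these maps.

\end{document}
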